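# Minimax Regret of the Piecewise-Stationary Combinatorial Semi-Bandit with Causally Related Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent picks at most $m$ of $K$ base arms in each of $T$ rounds. Their rewards propagate through an unknown causal graph, and both the reward distributions and the graph change at unknown times. For $K>8m$ and causal effects bounded by one, we show that the minimax regret is

$$\widetilde\Theta\Big(\min\big\{mT,\ \sqrt{KT(m+S+N_W)}+mKN_W\big\}\Big).$$

Here $N_W$ is the number of graph segments, and $S$ counts the changes of individual arms, at most $m$ per round. Our first policy attains this rate given a bound on $S$, with no assumption on gaps, change sizes or segment lengths. Our second policy needs no information about the changes. On every reward sequence fixed in advance, its regret is $\widetilde O(\sqrt{KT(m+P+N_W)}+mKN_W)$ against each sequence of super arms that makes $P$ arm replacements, simultaneously for all $P$. This extends the recent parameter-free switching bound for multi-armed bandits to semi-bandits and, for multi-armed bandits, improves it by a logarithmic factor.

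## 1 Introduction

In a multi-armed bandit (MAB), an agent repeatedly pulls one of $K$ arms and sees only that arm's reward. In a combinatorial semi-bandit (CSB), it pulls a *super arm* of up to $m$ *base arms* and sees the reward of each. Performance is measured by *regret*, the payoff lost relative to a benchmark.

The rewards of base arms may influence one another. Nourani-Koliji, Ghoorchian and Maghsudi [2] describe this influence by a structural equation model (SEM) on an unknown graph. Later work adds delays and changing rewards [3], or nonlinear relations [4].

Changing rewards are best understood for the MAB. With $N$ stationary segments, regret $\widetilde O(\sqrt{KTN})$ is attainable when $N$ is known [5] and when it is not [7, 8]. It is enough to count changes of the best arm [9, 10]. For rewards chosen by an oblivious adversary, Zhang [11] recently obtained $O(\sqrt{KT(1+P)}\log^4T)$ against every comparator with $P$ switches, without knowing $P$. This is impossible against an adaptive adversary [12]. Levy, Touitou and Rosenberg [13] split the arms into a family $G$ of groups, with sizes $K_g$ and segment counts $N_g$, and obtain $\widetilde O(\sqrt{|G|T\sum_gN_gK_g})$.

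For the CSB, the switching bounds of [14, 15] count breakpoints. A bound of that kind cannot be better than $\sqrt{mKTN}$, even if every breakpoint affects only one arm. These methods also observe each arm's contribution to the payoff, which an unknown causal graph hides.

Nourani-Koliji, Bilaj, Rezaei Balef and Maghsudi [1] let both the distributions and the graph change. With confidence parameter $1/T$, their main theorem bounds the regret by

$$O\Big(\Big[\sum_{g\in G}N_gK_g\Big(\frac{\omega^2m^3\log T}{\Delta_{\min}^2}+m\Big)+Tp+dN_G+N_WK\Big]\Delta_{\max}\Big).\tag{1}$$

Here $N_G=\sum_gN_g$, $\omega$ bounds the causal effects, $\Delta_{\min}$ and $\Delta_{\max}$ are the extreme gaps, $p$ is an exploration rate, and $d$ is the largest detection delay. For known $N_G$, their Corollary 1 replaces $Tp+dN_G$ by $\sqrt{N_GKT\log T}/(\Delta^{\rm change}_{\min})^2$, where $\Delta^{\rm change}_{\min}$ is the size of the smallest change. A single small gap or small change makes this bound vacuous.

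We make three contributions.

1. Theorem 1 replaces (1), for every grouping, by a bound that involves no delay or change size and has a gap-free form.
2. Theorem 2 needs no grouping, change count or stochastic assumption. It charges a comparator per replaced arm, which saves up to a factor $\sqrt m$ over charging per breakpoint. To our knowledge, this guarantee is new even without a causal graph.
3. Theorem 3 gives matching lower bounds. It also shows that no policy can pay for graph changes only the additive term stated in [1, Corollary 1].

**Section 2** states the problem. **Section 3** presents the policies, **Section 4** their guarantees, and **Section 5** concludes. The proofs are in the supplementary material. The paper is theoretical and reports no experiments.

## 2 Problem Formulation

We use the model of [1]. Sets of arms are identified with their indicator vectors. We write $|v|$ for the $\ell_1$-norm, $\circ$ for the entrywise product, and $\mathbf 1_k$ for the $k$-th unit vector. Let $\mathcal X$ be the family of subsets of $[K]$ of size at most $m\le K$.

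In round $t$, the arms have instantaneous rewards $b_t\in[0,1]^K$. The causal graph is acyclic, with nonnegative weighted adjacency matrix $W_t$. The agent plays $x_t\in\mathcal X$ and observes $z_t$ and $y_t$, where

$$z_t=b_t\circ x_t,\qquad y_t=W_ty_t+z_t .$$

For a known $c\in\{0,1\}^K$, the payoff is

$$r_t=c^\top y_t=\langle w_t,z_t\rangle=\langle f_t,x_t\rangle,\qquad w_t^\top=c^\top(I-W_t)^{-1},\qquad f_t=w_t\circ b_t .$$

The *weights* $w_{k,t}$ are nonnegative. We assume that a bound $\omega\ge\max_{k,t}w_{k,t}$ is known; Remark 3 removes this assumption. In the algorithms and proofs, payoffs are rescaled so that $\omega=1$.

The matrices $W_t$ are fixed in advance and form $N_W$ constant segments. In a *piecewise-stationary instance*, the vectors $b_t$ are independent over time, with means $\mu_t$ fixed in advance. Let $x_t^*$ maximize $\langle w_t\circ\mu_t,x\rangle$ over $\mathcal X$. The gaps and the regret are

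$$\Delta_t(x)=\langle w_t\circ\mu_t,x_t^*-x\rangle,\qquad \mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_t(x_t),$$

and $\Delta_{\min}$ is the smallest positive gap.

For a group $g\subseteq[K]$ of size $K_g$, define the *change count*

$$S_g=\sum_{t=2}^T\min\big\{m,\ \#\{k\in g:\mu_{k,t}\ne\mu_{k,t-1}\}\big\},\qquad S=S_{[K]} .$$

Let $\Lambda$ be the number of constant-mean segments, summed over all arms. For any partition $G$ of the arms in which group $g$ has $N_g$ stationary segments,

$$\Lambda\le\sum_{g\in G}N_gK_g,\qquad S_g\le(N_g-1)\min\{m,K_g\},\qquad m\Lambda\le K(m+S).\tag{2}$$

The last inequality follows from $mj\le K\min\{m,j\}$ for $j\le K$.

The *movement* of a sequence $u_1,\dots,u_T\in\mathcal X$ is $P(u)=\sum_{t\ge2}|u_t\setminus u_{t-1}|$. Take $x_t^*$ to be the $m$ best arms, with ties broken by index. Changing one arm's value replaces at most one member of this set, so

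$$P(x^*)\le S+m(N_W-1).\tag{3}$$

Throughout, $T\ge2$, the symbols $\lesssim$ and $\gtrsim$ hide universal constants, and

$$L=\ln(4KT),\qquad H=1+\lfloor\log_2T\rfloor\le2L,\qquad \Gamma=\sqrt{KTN_W}+mKN_W .$$

## 3 The Learning Algorithm

We first describe an index that needs no restarts and a method for following the graph. We then give the two policies.

### 3.1 Group Forgetting Strategy

Each group $g$ has a memory parameter $\gamma_g\in(0,\infty]$. Fix a round $t$ and an arm $k\in g$. Let $\hat\mu_j$ be the average of the arm's $j$ most recent samples, and let $\rho_j=\sqrt{2L/j}$.

Call $j$ *fresh* if the $j$-th most recent sample exists and is at most $\gamma_g\sqrt j$ rounds old. Let $n_{k,t}\ge0$ be the largest $n$ such that $1,\dots,n$ are all fresh and the intervals $[\hat\mu_j-\rho_j,\hat\mu_j+\rho_j]$, $j\le n$, have a common point. The index is

$$U_{k,t}=\min\Big\{1,\ \min_{j\le n_{k,t}}(\hat\mu_j+\rho_j)\Big\},\tag{4}$$

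which equals $1$ if $n_{k,t}=0$.

Intersecting confidence intervals is a form of Lepski's method [16], and minimizing upper confidence bounds over windows appears in [17]. The freshness condition reproduces the multi-scale sampling rates of [7, 13]. It does so through the index alone, so it remains valid when the weights vary.

### 3.2 Piecewise Static Graph Tracking

Only $w_t$ matters for decisions, and each round gives one exact equation $\langle w_t,z_t\rangle=r_t$. There are three obstacles. An arm with zero reward reveals nothing about its weight. Changes in several weights may cancel. A change at an unplayed arm may be invisible.

A *tracker* stores a subspace $\mathcal Z\subseteq\mathbb R^K$, initially $\{0\}$, and a linear functional $\varphi$ on it, as is usual for learning noise-free linear functions [18]. Arm $k$ is *resolved* if $\mathbf 1_k\in\mathcal Z$, and *open* otherwise. For a resolved arm, the estimate $\hat w_k$ is $\varphi(\mathbf 1_k)$ clipped to $[0,1]$. For an open arm, $\hat w_k=1$. The tracker changes only in *test rounds*, and all other rounds are called *normal*.

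> **Algorithm 1: Test$(a,\beta)$**, for a proposed $m$-set $a$ and $\beta\in(0,1/2]$
>
> 1. With probability $1-\beta$, *thin*: delete each open arm of $a$ independently with probability $1/2$.
> 2. Otherwise, *probe*: draw $k\in[K]$ uniformly. Delete $k$ from $a$ if $k\in a$, and delete the first arm of $a$ if not. Then add $k$ with probability $1/2$.
> 3. Play the resulting set and observe $z$ and $r$.
> 4. If $z\notin\mathcal Z$, make an *extension*: adjoin $z$ to $\mathcal Z$ and set $\varphi(z)=r$.
> 5. Otherwise, if $\varphi(z)\ne r$, raise an *alarm* and reset $\mathcal Z$ to $\{0\}$.

### 3.3 The PS-SEM-Fresh Algorithm

> **Algorithm 2: PS-SEM-Fresh**, with one tracker. In each round $t$:
>
> 1. Let $a_t$ consist of the $m$ arms with the largest $\hat w_{k,t}U_{k,t}$.
> 2. With probability $3/4$, play $a_t$ and record $b_{k,t}$ as a sample of each $k\in a_t$.
> 3. Otherwise, run Test$(a_t,\beta_t)$ with $\beta_t=\min\{1/2,\sqrt{Kj/T}\}$, where $j-1$ is the number of alarms so far.

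Raising an exploration rate with the number of detections follows [19].

### 3.4 The PS-SEM-Ada Algorithm

Let $\mathcal P$ be the convex hull of the $m$-sets, $\mathcal P_0=\operatorname{conv}(\mathcal P\cup\{0\})$, and $\bar x=(m/K)\mathbf 1$. For each point of $\mathcal P$, fix a distribution on $m$-sets with that mean. Put $\mathrm{KL}(u,v)=\sum_k(u_k\ln(u_k/v_k)-u_k+v_k)$. For $\mathcal V\in\{\mathcal P,\mathcal P_0\}$, the fixed-share mirror-descent step [20, 21] is

$$\operatorname{Step}_{\mathcal V}(v,h,\alpha)=\Big(1-\frac1{4T}\Big)v'+\frac{\bar x}{4T},\qquad v'=\arg\min_{u\in\mathcal V}\big\{\alpha\langle h,u\rangle+\mathrm{KL}(u,v)\big\}.$$

The architecture of the policy is due to Zhang [11]. A main learner runs with a small learning rate. In separate rounds, challengers on dyadic intervals, with random rates and very small initial mass, try to beat it. Their estimated gain is called *credit*, and enough credit doubles the main rate. The division of the analysis into small-rate and large-rate epochs is also his.

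We add three things. The challengers use fixed share on $\mathcal P_0$, so one challenger can follow $m$ replacements at about the price of one fixed super arm. An optimal-stopping argument handles the random end of an epoch, with no implicit exploration or concentration bound. Finally, two separate trackers supply the unobserved contributions of the arms.

> **Algorithm 3: PS-SEM-Ada**
>
> Run epochs with budgets $B=B_1,2B_1,4B_1,\dots$, where $B_1=\sqrt{mKT}+mK$. At the start of an epoch, create new trackers $0$ and $1$, and set
> $$\eta=\frac B{KT},\quad \beta=\min\Big\{\frac12,\frac BT\Big\},\quad \kappa=mK+\frac K\beta,\quad q=\bar x,\quad C=0 .$$
> For $j=0,\dots,H-1$, cut the remaining rounds into consecutive *dyadic intervals* of length $2^j$. In each round:
>
> 1. For each level $j$ at which an interval begins, set $v^j=\bar x/(4T)$ and $\alpha^j=\min\{1/4,\eta/Y\}$, with a new uniform $Y\in(0,1)$.
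> 2. Set $v=\frac1H\sum_jv^j$, $\ p^0=q$ and $p^1=v+(1-|v|/m)q\in\mathcal P$. Draw $m$-sets $a^0,a^1$ with means $p^0,p^1$.
> 3. Set $\hat\ell^0=\hat\ell^1=0$. Toss two fair coins to choose a side $i\in\{0,1\}$ and the type of the round.
> 4. In a test round, run Test$(a^i,\beta)$ with tracker $i$. In a normal round, play $a^i$ and set $\hat\ell^i_k=4(1-\hat w^i_kb_{k,t})/p^i_k$ for $k\in a^i$.
> 5. Set $h=\hat\ell^1-\frac1m\langle\hat\ell^0,q\rangle\mathbf 1$ and $C\leftarrow C-\langle h,v\rangle$.
> 6. Update $q\leftarrow\operatorname{Step}_{\mathcal P}(q,\hat\ell^0,\eta)$ and, for each $j$, $v^j\leftarrow\operatorname{Step}_{\mathcal P_0}(v^j,h,\alpha^j)$.
> 7. End the epoch if $C\ge3200HLB$, or if the two trackers together have raised at least $B/\kappa$ alarms.

## 4 Theoretical Analysis

Both upper bounds rest on one property of the tracker. In round $t$, let $\mathsf O_t$ be the set of open arms with $b_{k,t}>0$. Let $\mathsf M_t$ be the set of resolved arms with $b_{k,t}>0$ and $\varphi(\mathbf 1_k)\ne w_{k,t}$. For a proposal $a_t$, put

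$$\hat f_t=\hat w_t\circ b_t,\qquad \varepsilon_t=\begin{cases}m&\text{if }a_t\cap\mathsf O_t\ne\varnothing,\\ |\mathsf M_t|&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Suppose that in each round, conditionally on the past, $a_t$ and $b_t$, the routine Test$(a_t,\beta_t)$ is run with probability $1/4$. Under this conditioning:*

*(a) $\sum_{k\in a_t}|\hat f_{k,t}-f_{k,t}|\le\varepsilon_t$, and $\langle f_t-\hat f_t,u\rangle\le\varepsilon_t$ for all $u\in\mathcal X$.*

*(b) The expected payoff of a test is at least $\langle f_t,a_t\rangle-\varepsilon_t-\beta_t$.*

*(c) $\varepsilon_t\le16m\Pr(\text{extension})+(8K/\beta_t)\Pr(\text{alarm})$.*

*Moreover, a tracker raises at most $N_W-1$ alarms, and makes at most $K$ extensions without an intervening alarm.*

The next theorem is the counterpart of (1).

**Theorem 1.** *For every piecewise-stationary instance, every partition $G$ and all $\gamma_g\in(0,\infty]$, PS-SEM-Fresh satisfies*

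$$\mathcal R(T)\lesssim\min\Big\{\omega\sqrt{m\Lambda TL},\ \frac{\omega^2m\Lambda L}{\Delta_{\min}}\Big\}+\omega L^{3/2}\sum_{g\in G}\Big(\gamma_gS_g+\frac{K_gT}{\gamma_g}\Big)+\omega\Gamma,$$

*where $\infty\cdot0=0$. For $\gamma_g=\sqrt{K_gT/S_g}$, the sum equals $2\sum_g\sqrt{K_gS_gT}$.*

Sections A and B of the supplementary material prove Lemma 1 and Theorem 1.

**Remark 1.** By (2), the first term improves that of (1) by a factor of order $m^2\Delta_{\max}/\Delta_{\min}$ when $T\ge K$. The second term contains no delay or change size, and $\sum_g\sqrt{K_gS_gT}\le\sqrt{mN_GKT}$. Our terms scale with $\omega$ instead of $\Delta_{\max}\le m\omega$, so we do not claim a smaller value on every instance.

For $m=1$, a fixed graph and known change counts, the rate is $\sqrt{\Lambda T}+\sum_g\sqrt{K_g(N_g-1)T}$. By Cauchy–Schwarz, this is at most twice the rate of [13]. It is smaller by a factor of order $\sqrt{|G|}$ when only one group changes.

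The second policy needs no change count, and its rewards may be arbitrary.

**Theorem 2.** *For all fixed $b_1,\dots,b_T\in[0,1]^K$ and all $u_1,\dots,u_T\in\mathcal X$, PS-SEM-Ada satisfies*

$$\mathbb E\sum_{t=1}^T\langle f_t,u_t-x_t\rangle\lesssim\omega L^3\sqrt{KT(m+P(u))}+\omega L^2\,\Gamma .$$

Conditioning on the rewards and using (3), we obtain for piecewise-stationary instances

$$\mathcal R(T)\lesssim\omega L^3\sqrt{KT(S+mN_W)}+\omega L^2mKN_W.\tag{5}$$

**Corollary 1.** *Consider an ordinary CSB on any family of $m$-subsets of $[K]$. The rewards $f_t\in[0,1]^K$ are fixed in advance and are observed on the played arms. A single policy has expected regret $O(L^3\sqrt{KT(m+P(u))})$ against every sequence $u$ from the family.*

For $m=1$ and $T>K$, this lowers the factor $\log^4T$ of [11] to $\log^3T$. Section C proves Theorem 2 and Corollary 1.

We next show that each term is needed. Section D contains the proof.

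**Theorem 3.** *Let $K>8m$, $\bar S\ge0$ and $N\ge1$ be integers. For every policy, there are piecewise-stationary instances with $\omega=1$ of each of the following kinds.*

*(a) $N_W=1$, $S\le\bar S$, and $\mathcal R(T)\gtrsim\min\{mT,\sqrt{KT(m+\bar S)}\}$.*

*(b) $N_W\le N$, $S=0$, and $\mathcal R(T)\gtrsim\min\{mT,\ mKN/\ln K\}$.*

*(c) $N_W\le N$, $S=0$, and $\mathcal R(T)\gtrsim\sqrt{KTN}$, provided that $N\ge3$ and $T\ge KN$.*

**Remark 2.** Take $m=1$, $K=9$ and $N=\lceil\sqrt T\rceil$ in the construction for (c). All positive gaps are $1/2$ or $1$, and graph changes are $\Omega(T^{1/4})$ rounds apart. Add an isolated arm of weight zero whose reward jumps once from $0$ to $1$, so that $\Delta_{\min}^{\rm change}=1$ and $N_G=O(1)$. The bound in [1, Corollary 1] is then $O(\sqrt{T\log T})$, whereas every policy suffers $\Omega(T^{3/4})$ on some such instance.

That bound therefore needs a further assumption, for example that each graph change shows up immediately in the feedback. The term $\sqrt{KTN_W}$ is the cost of finding changes that do not.

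**Corollary 2.** *Let $K>8m$ and $\omega=1$, and put*

$$\Phi=\min\big\{mT,\ \sqrt{KT(m+\bar S+N)}+mKN\big\}.$$

*The minimax regret $\mathcal R^*$ over instances with $S\le\bar S$ and $N_W\le N$ satisfies $\Phi/\ln K\lesssim\mathcal R^*\lesssim L^{3/2}\Phi$.*

*Proof.* For the upper bound, apply Theorem 1 with one group and $\gamma=\sqrt{KT/(m+\bar S)}$, and use (2) and $\mathcal R(T)\le mT$. For the lower bound, Theorem 3(b) suffices if $T<KN$. Otherwise take the largest of the three bounds; part (c) is not needed when $N\le2$. ∎

The instances in (a) and (b) have optimal sequences with movement at most $\bar S$ and $m(N-1)$, respectively. Hence Theorem 2, capped at $\omega mT$, is also tight up to logarithms whenever $K>8m$ and the allowed movement is at least $m(N_W-1)$. This includes every fixed graph.

**Remark 3.** Theorem 2 and the one-group, gap-free form of Theorem 1 remain attainable when $\omega=\max_{k,t}w_{k,t}$ is unknown. Section E gives the reduction.

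## 5 Conclusion

We determined the minimax regret of the piecewise-stationary CSB with causally related rewards, up to logarithmic factors, for $K>8m$. Distribution changes are paid for arm by arm. Graph changes carry a search cost $\sqrt{KTN_W}$ and a relearning cost $mKN_W$.

Without any knowledge of the changes, (5) attains the minimax rate for a fixed graph and is within a factor $\sqrt m$ of it in general, again up to logarithms. We do not know whether this factor can be removed. As in [1], the SEM is noise-free, and our tracker relies on this.

# Supplementary Material

## A Proof of Lemma 1

Suppose first that some $k$ lies in $a_t\cap\mathsf O_t$. Then $\varepsilon_t=m$, so (a) and (b) are immediate. Consider a thinning, and fix all its coins except that of $k$. The two possible vectors $z$ differ by $b_{k,t}\mathbf 1_k\notin\mathcal Z$, so at least one lies outside $\mathcal Z$. An extension therefore has probability at least $\frac14\cdot\frac12\cdot\frac12$, which gives (c).

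Now suppose that $a_t\cap\mathsf O_t=\varnothing$. We have $\hat f_{k,t}=f_{k,t}$ outside $\mathsf O_t\cup\mathsf M_t$, and $\hat f_{k,t}\ge f_{k,t}$ on $\mathsf O_t$. This gives (a). Thinning deletes only arms with zero reward, and a probe loses at most $1$. This gives (b).

If a probe draws $k\in\mathsf M_t$, both possible vectors $z$ are supported on resolved arms and so lie in $\mathcal Z$. Their residuals $r-\varphi(z)$ differ by $(w_{k,t}-\varphi(\mathbf 1_k))b_{k,t}\ne0$, so at least one raises an alarm. Thus $\Pr(\text{alarm})\ge\frac14\beta_t\frac{|\mathsf M_t|}K\cdot\frac12$, which gives (c).

Each extension increases $\dim\mathcal Z$, so at most $K$ occur without a reset. An alarm shows that the equations seen since the previous alarm are inconsistent. The graph therefore changed between the first and the last of them. These time spans are disjoint for different alarms. ∎

## B Proof of Theorem 1

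**Step 1: the tracker.** Let $\bar\varepsilon_t$ be the expectation of $\varepsilon_t$ given the past. By Lemma 1,

$$\mathbb E\sum_t\bar\varepsilon_t\le16mKN_W+8K\sum_{j<N_W}\Big(2+\sqrt{\frac T{Kj}}\Big)\lesssim\Gamma,\qquad\sum_t\beta_t\le\Gamma .$$

Let $\mathcal N$ be the set of normal rounds. The type of a round is independent of its proposal, so Lemma 1(b) gives

$$\mathcal R(T)\le\frac43\,\mathbb E\sum_{t\in\mathcal N}\Delta_t(a_t)+O(\Gamma).\tag{6}$$

Average Lemma 1(a) over $b_t$, which is independent of $a_t$ and $\hat w_t$. Since $a_t$ maximizes $\langle\hat w_t\circ U_t,\cdot\rangle$ and $0\le\hat w_{k,t}\le1$,

$$\Delta_t(a_t)\le2\bar\varepsilon_t+\sum_{k\in x_t^*}(\mu_{k,t}-U_{k,t})_++\sum_{k\in a_t}(U_{k,t}-\mu_{k,t})_+ .\tag{7}$$

**Step 2: concentration.** Let $\nu_{k,t}$ be the number of samples of $k$ taken before round $t$ in its current constant-mean segment. The centered samples of an arm form a martingale difference sequence with ranges of length one. By the Hoeffding–Azuma inequality and a union bound, with probability at least $1-2KT^2e^{-4L}\ge1-1/(KT)$,

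$$|\hat\mu_j-\mu_{k,t}|\le\rho_j\qquad\text{for all }k,\ t\text{ and }j\le\nu_{k,t}.$$

The complementary event contributes $O(1)$ to (6), so we work on this event.

By (4), $|U_{k,t}-\hat\mu_j|\le\rho_j$ for every $j\le n_{k,t}$. Taking $j=\min\{n_{k,t},\nu_{k,t}\}$, or using the trivial bound if this is zero, gives

$$|U_{k,t}-\mu_{k,t}|\le4\sqrt{\frac L{1+\min\{n_{k,t},\nu_{k,t}\}}}.\tag{8}$$

**Step 3: indices that are too low.** Let $k\in g$. If $n_{k,t}\le\nu_{k,t}$, then $U_{k,t}\ge\mu_{k,t}$. Otherwise $\nu_{k,t}+1$ is fresh, and the corresponding sample precedes the first round $s$ of the current segment. Thus $k$ changes at $s$, and $t-s+1\le\gamma_g\sqrt{\nu_{k,t}+1}$. By (8),

$$\mu_{k,t}-U_{k,t}\le\frac{4\sqrt L\,\gamma_g}{t-s+1}.$$

For given $g$, $s$ and $t$, the number of arms of $x_t^*\cap g$ that change at $s$ is at most the term of $S_g$ indexed by $s$. Since $\sum_{j\le T}1/j\le L$, the first sum in (7) totals at most $4L^{3/2}\sum_g\gamma_gS_g$.

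**Step 4: indices that are too high.** Call a round $t\in\mathcal N$ *stale* for $k\in a_t\cap g$ if $n_{k,t}<\nu_{k,t}$. The first $n_{k,t}+1$ intervals then all contain $\mu_{k,t}$. Hence $n_{k,t}+1$ is not fresh, although that sample exists.

Say that the stale round has *order* $i$ if $2^i\le n_{k,t}+1<2^{i+1}$, and put $d_i=\gamma_g2^{i/2}$. In such a round $d_i<T$, and at most $n_{k,t}$ samples of $k$ have age at most $d_i$.

Cover $[1,T]$ by at most $2T/d_i$ real intervals of length $d_i$. Applying the last observation to the final stale round of order $i$ in an interval shows that the interval contains fewer than $2^{i+1}$ such rounds. By (8), their total contribution to the last sum in (7) is at most

$$\frac{2T}{d_i}\cdot2^{i+1}\cdot4\sqrt{\frac L{2^i}}=\frac{16\sqrt L\,T}{\gamma_g}.$$

There are at most $H$ orders. All stale terms together therefore contribute at most $32L^{3/2}\sum_gK_gT/\gamma_g$.

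**Step 5: summation.** We have shown that, for $t\in\mathcal N$,

$$\Delta_t(a_t)\le X_t+\sum_{k\in a_t}4\sqrt{\frac L{1+\nu_{k,t}}},$$

where the $X_t\ge0$ have expected sum $O\big(\Gamma+L^{3/2}\sum_g(\gamma_gS_g+K_gT/\gamma_g)\big)$.

A segment with $n$ samples contributes at most $8\sqrt{Ln}$ to the square-root terms. There are $\Lambda$ segments and at most $mT$ samples, so these terms total at most $8\sqrt{m\Lambda TL}$.

For the gap-dependent bound we use the amortization of [22]. If $\Delta_t(a_t)>0$, then

$$\Delta_t(a_t)\le2\Delta_t(a_t)-\Delta_{\min}\le2X_t+\sum_{k\in a_t}\Big(8\sqrt{\frac L{1+\nu_{k,t}}}-\frac{\Delta_{\min}}m\Big)_+ .$$

A summand vanishes once $1+\nu_{k,t}\ge64Lm^2/\Delta_{\min}^2$. Each segment thus contributes at most $128Lm/\Delta_{\min}$. Substituting either bound in (6) and restoring the scale $\omega$ completes the proof. ∎

## C Proof of Theorem 2 and Corollary 1

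We start with a form of the standard fixed-share bound [21]. Functions of vectors act entrywise.

**Lemma 2.** *Let $v_s\in\mathcal V$ have all entries at least $e^{-L}$. Let $v_{t+1}=\operatorname{Step}_{\mathcal V}(v_t,h_t,\alpha)$ with $\alpha h_t\ge-1$. For $\tilde u_s,\dots,\tilde u_e\in\mathcal V$, put $\Pi=|\tilde u_s|+\sum_{t>s}|(\tilde u_t-\tilde u_{t-1})_+|$. Then*

$$\sum_{t=s}^e\langle h_t,v_t-\tilde u_t\rangle\le\frac{|v_s|+L\Pi}\alpha+\sum_{t=s}^e\Big(\frac{3m}{4T\alpha}+\alpha\langle v_t,h_t^2\rangle\Big).$$

*Proof.* The point $v'$ is the Bregman projection of $v_t\circ e^{-\alpha h_t}$ onto $\mathcal V$. The Pythagorean inequality and $e^{-x}\le1-x+x^2$ for $x\ge-1$ give

$$\alpha\langle h_t,v_t-\tilde u_t\rangle-\alpha^2\langle v_t,h_t^2\rangle\le \mathrm{KL}(\tilde u_t,v_t)-\mathrm{KL}(\tilde u_t,v')=\langle\tilde u_t,\ln v'-\ln v_t\rangle+|v_t|-|v'|.$$

We have $\ln v'\le\ln v_{t+1}+1/(2T)$ and $|v'|\ge|v_{t+1}|-m/(4T)$. Replacing $v'$ by $v_{t+1}$ therefore costs at most $3m/(4T)$. The masses telescope. Since $-L\le\ln v_t\le0$, summation by parts bounds $\sum_t\langle\tilde u_t,\ln v_{t+1}-\ln v_t\rangle$ by $L\Pi$. ∎

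We may assume that $|u_t|=m$. Indeed, enlarge $u_1$ to an $m$-set $u_1'$, and choose $m$-sets $u_t'$ with $u_t\subseteq u_t'\subseteq u_t\cup u_{t-1}'$. This neither lowers the payoff nor increases the movement. Write $P=P(u)$, and define

$$B^*=\frac{\sqrt{KT(m+P)}}{4H},\qquad\alpha^*=\frac{B^*}{KT}.$$

Since $m+P\le mT$, we have $\alpha^*\le1/4$. Call an epoch *small* if $B\le B^*$, and *large* otherwise.

### C.1 Basic estimates for one epoch

Fix an epoch with first round $s$, and condition on the history before it. Let $\tau\le T$ be its last round, $C$ its final credit, and $R$ its regret against $u$. For the analysis, let its updates continue to round $T$, ignoring the stopping rule. All sums over $t$ start at $s$.

Let $\mathbb E_t$ condition on everything drawn up to and including line 1 of round $t$. The event $\{t\le\tau\}$ is determined before that line. Put $\bar\varepsilon^i_t=\mathbb E_t\varepsilon^i_t$ for tracker $i$, and $\bar\varepsilon_t=\bar\varepsilon^0_t+\bar\varepsilon^1_t$.

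From $B\ge B_1$ we get $m/\eta\le B$ and $\kappa\le3mK+KT/B\le3B$. The epoch has at most $A=\lceil B/\kappa\rceil$ alarms, and so at most $K(A+2)\le3KA$ extensions. Lemma 1(c) gives

$$\mathbb E\sum_{t\le\tau}\bar\varepsilon_t\le48\kappa A\le192B.\tag{9}$$

Averaging Lemma 1(a) over the proposal gives

$$\sum_kp^i_{k,t}|\hat f^i_{k,t}-f_{k,t}|\le\bar\varepsilon^i_t,\qquad\langle f_t-\hat f^i_t,u_t\rangle\le\bar\varepsilon^i_t.\tag{10}$$

The estimates satisfy

$$\mathbb E_t\hat\ell^i_t=\mathbf 1-\hat f^i_t,\qquad-\mathbb E_th_t=\hat f^1_t-\tfrac1m\langle\hat f^0_t,q_t\rangle\mathbf 1,\qquad h_t\ge-4.\tag{11}$$

In particular, Lemma 2 applies to all learners. At most one of $\hat\ell^0_t,\hat\ell^1_t$ is nonzero. Also $\mathbb E_t(\hat\ell^i_{k,t})^2\le4/p^i_{k,t}$ and $v^j_t\le Hp^1_t$. Hence

$$\mathbb E_t\langle q_t,(\hat\ell^0_t)^2\rangle\le4K,\qquad\mathbb E_t\langle v^j_t,h_t^2\rangle\le4HK+4m\le8HK.\tag{12}$$

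Define the corrected regret of the main learner by

$$\delta_t=\langle f_t,u_t-q_t\rangle-2\bar\varepsilon^0_t,\qquad D=\sum_{t\le\tau}\delta_t .$$

By (10), (11) and $|u_t|=|q_t|=m$,

$$\delta_t\le\mathbb E_t\langle\hat\ell^0_t,q_t-u_t\rangle,\qquad\delta_t\le-\mathbb E_t\langle h_t,u_t\rangle+\bar\varepsilon_t.\tag{13}$$

By Lemma 1(b), the expected payoff in round $t$ is at least $\frac12\langle f_t,q_t+p^1_t\rangle-\bar\varepsilon_t-\beta$. Since $v_t\le p^1_t$ and $|v_t|\le m$, (10) and (11) also give

$$\langle f_t,p^1_t-q_t\rangle=\langle f_t,v_t\rangle-\frac{|v_t|}m\langle f_t,q_t\rangle\ge-\mathbb E_t\langle h_t,v_t\rangle-\bar\varepsilon_t .$$

The expected regret of the round is thus at most $\delta_t+\frac12\mathbb E_t\langle h_t,v_t\rangle+4\bar\varepsilon_t+\beta$. Summing and using (9),

$$\mathbb ER\le\mathbb ED-\tfrac12\mathbb EC+769B.\tag{14}$$

Next, define the cost of the challengers,

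$$Q=\frac1H\sum_j\sum_{t\le\tau}\Big(\frac m{T\alpha^j_t}+\alpha^j_t\langle v^j_t,h_t^2\rangle\Big)\ge0.$$

We have $1/\alpha^j_t\le4+1/\eta$. Since $\eta\ge1/(KT)$, we also have $\mathbb E\alpha^j_t\le\eta(1+\ln_+\frac1{4\eta})\le\eta L$. With (12), this bounds $\mathbb EQ$ by $5B+8HLB$. Now apply Lemma 2 with the zero comparator on every dyadic interval, truncated at $\tau$. Each starts with mass $m/(4T)$, so

$$C\ge-Q,\qquad\mathbb EQ\le13HLB.\tag{15}$$

### C.2 Large epochs

Lemma 2 for the main learner, with (12) and (13), gives $\mathbb ED\le L(m+P)/\eta+6B$. Let $I$ be the indicator of $C\ge3200HLB$. By (15), $C\ge3200HLB\cdot I-Q$. Then (14) yields

$$\mathbb ER\le\frac{L(m+P)KT}B+800HL\,\mathbb E[B-2BI].\tag{16}$$

Over all large epochs, the first terms sum to at most $2L(m+P)KT/B^*=8HL\sqrt{KT(m+P)}$.

We bound the sum of the terms $B-2BI$ pathwise. The first large budget is at most $B_1+2B^*$. If an epoch has $I=1$, its term $-2B$ cancels the budget of its successor. If it has a successor and $I=0$, it ended by alarms, so $B\le2N_W\kappa\le2N_W(3mK+KT/B)$. This implies $B\le6\Gamma$. Since budgets double, the successors of such epochs have total budget at most $24\Gamma$.

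The large epochs therefore have total expected regret $O\big(HL\sqrt{KT(m+P)}+HL\Gamma\big)$.

### C.3 Small epochs

**Blocks.** Let $P_t$ be the movement of $u$ on $[s,t]$. The level sets of $\lfloor P_t/m\rfloor$ are intervals, and the movement inside each is less than $m$. Split each into at most $2H$ dyadic intervals, which we call *blocks*. The blocks are deterministic and partition $[s,T]$.

For a block $J$ with first round $s_J$, let $\iota_J$ be the indicator of $s_J\le\tau$. Then

$$\sum_J\iota_J\le2H(1+P_\tau/m).\tag{17}$$

Let $\xi_J$ be the indicator that the rate drawn for $J$ is at least $\alpha^*$. It has mean $\pi=\eta/\alpha^*=B/B^*$ and is independent of everything before round $s_J$.

**Optimal stopping.** The time $\tau$ depends on the variables $\xi_J$, so the selected blocks are not an unbiased sample of $D$. We compare $\tau$ with a stopping rule that depends only on the main learner.

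Let $\sigma_t$ consist of $q_t$ and the state of tracker $0$. The rewards and graphs are fixed in advance, and side $0$ never uses feedback from side $1$. Therefore $\delta_t$ is a function of $(t,\sigma_t)$, and so is the conditional law of $\sigma_{t+1}$ given the whole past.

Within each block $J$, define backwards in time

$$V_t=\max\{0,\ \delta_t+\mathbb E_tV_t^+\},$$

where $V_t^+=V_{t+1}$ if $t+1\in J$, and $V_t^+=0$ otherwise. By induction, $V_t$ is a function of $(t,\sigma_t)$. In particular, $\xi_J$ is independent of $\iota_JV_{s_J}$.

Let $\chi_t$ be the indicator that $V_{t'}>0$ for all $t'\in[s_J,t]$. Then

$$\delta_t\le V_t-\mathbb E_tV_t^+,\qquad\chi_t\delta_t=\chi_tV_t-\mathbb E_t[\chi_tV_t^+].\tag{18}$$

Both relations telescope within a block, because $\chi_tV_{t+1}=\chi_{t+1}V_{t+1}$ and $\chi_{s_J}V_{s_J}=V_{s_J}$.

Start the same rule at any $t\in J$. Telescoping shows that $V_t$ is the conditional expected sum of the $\delta_{t'}$, from $t$ until the rule stops or the block ends. Apply (13), (12) and Lemma 2 to the main learner on this stretch, where $\Pi\le2m$. This gives

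$$0\le V_t\le\frac{m+2mL}\eta+\frac{3m}{4\eta}+4\eta KT\le8LB.\tag{19}$$

Now sum (18) over the rounds $t\in J$ with $t\le\tau$. The first relation gives

$$\mathbb E\sum_{t\in J,\,t\le\tau}\delta_t\le\mathbb E[\iota_JV_{s_J}].$$

The second, multiplied by $\xi_J$, leaves a boundary term only when $\tau\in J$. By (19) and independence,

$$\mathbb E\sum_{t\in J,\,t\le\tau}\xi_J\chi_t\delta_t\ge\pi\,\mathbb E[\iota_JV_{s_J}]-8LB\Pr(\tau\in J).$$

Combining the two and summing over blocks,

$$\mathbb E\sum_J\sum_{t\in J,\,t\le\tau}\xi_J\chi_t\delta_t\ge\pi\,\mathbb ED-8LB.\tag{20}$$

**From regret to credit.** Apply Lemma 2 to the challenger of each block $J$, with comparator $\tilde u_t=\xi_J\chi_tu_t\in\mathcal P_0$. Since $\chi_t$ is nonincreasing on $J$, we have $\Pi\le2m\xi_J$. Use the zero comparator on all other dyadic intervals. Adding the inequalities, truncated at $\tau$, gives

$$H(C+Q)\ge-\sum_J\sum_{t\in J,\,t\le\tau}\xi_J\chi_t\langle h_t,u_t\rangle-\frac{2mL}{\alpha^*}\sum_J\iota_J\xi_J .$$

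The factors $\xi_J\chi_t$ are known under $\mathbb E_t$. Taking expectations and using (13), (9), (20) and (17),

$$H\,\mathbb E[C+Q]\ge\pi\,\mathbb ED-200LB-\frac{4\pi HL}{\alpha^*}\,\mathbb E[m+P_\tau].$$

The credit grows by at most $4m$ per round, so $C\le3200HLB+4m$. Divide by $\pi=B/B^*$ and use (14) and (15):

$$\mathbb ER\lesssim H^2LB^*+\frac{HL}{\alpha^*}\,\mathbb E[m+P_\tau].$$

**Summation.** If there are $n\ge1$ small epochs, then $2^{n-1}\le B^*/B_1\le\sqrt{1+P/m}\le\sqrt T$. Hence $n\le\min\{H,1+P/m\}$. The movements inside different epochs add up to at most $P$, so the quantities $m+P_\tau$ add up to at most $2(m+P)$. The small epochs therefore have total expected regret

$$O\Big(H^3LB^*+\frac{HL(m+P)}{\alpha^*}\Big)=O\big(H^2L\sqrt{KT(m+P)}\big).$$

Together with Section C.2, this proves Theorem 2. ∎

### C.4 Proof of Corollary 1

Discard the arms that occur in no feasible set. Let $\mathcal P$ be the convex hull of the family. Choose one feasible set containing each arm, and let $\bar x$ be their average, so that $\bar x_k\ge1/K$.

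Run Algorithm 3 without trackers and with $B_1=\sqrt{mKT}$. Use the observed $f_{k,t}$ in place of $\hat w^i_kb_{k,t}$, and play the unchanged proposal in test rounds. Then $\bar\varepsilon_t=0$ and there are no alarms, so the terms in $\Gamma$ disappear. The rest of the proof uses only convexity, $|p|=m$ on $\mathcal P$, $\bar x_k\ge1/K$ and $B\ge\sqrt{mKT}$. ∎

## D Proof of Theorem 3

All instances use a star. Put $K'=K-1\ge8m$, $c=\mathbf 1_K$ and $b_{K,t}=0$. The only edges are $W_t[K,k]=w_{k,t}\in[0,1]$ for $k\le K'$. The feedback is then equivalent to $(z_t,r_t)$.

Each construction draws the instance independently on consecutive blocks of rounds. Leftover rounds keep the last environment. Conditioning on the policy's random seed and on earlier blocks, it suffices to bound the average regret of a deterministic policy on one block.

Parts (a) and (b) use a standard averaging argument; compare [5, 23].

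**Lemma 3.** *For $\theta\subseteq[K']$, let $\mathbb P_\theta$ be a law for the feedback that determines the actions in a block of $n$ rounds. Let $T_k$ count the plays of arm $k$. Suppose that every $(m-1)$-set $\theta'$ satisfies*

$$\sum_{k\in[K']\setminus\theta'}\mathrm{KL}(\mathbb P_{\theta'},\mathbb P_{\theta'\cup\{k\}})\le K'/10 .$$

*Then, for a uniformly random $m$-set $\theta$, the number of misses $X=mn-\sum_{k\in\theta}T_k$ has mean at least $mn/2$.*

*Proof.* Generate $\theta$ from a uniform $(m-1)$-set $\theta'$ and a uniform $k\notin\theta'$. There are at least $7K'/8\ge7m$ choices of $k$, and $\sum_kT_k\le mn$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_{\theta'\cup\{k\}}T_k$ is at most $n/7+n\sqrt{2/35}<n/2$. Given $\theta$, the arm $k$ is uniform in $\theta$, and the claim follows. ∎

**(a)** Let all weights equal one. Use $M=\min\{T,1+\lfloor\bar S/m\rfloor\}$ blocks of length $n=\lfloor T/M\rfloor$, so that $S\le\bar S$. The arms $k\le K'$ are independent Bernoulli variables, with mean $\frac12+\Delta$ on $\theta$ and $\frac12$ elsewhere, where

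$$\Delta=\min\big\{1/4,\ \sqrt{K'/(40mn)}\big\}.$$

By the chain rule, the divergences in Lemma 3 sum to at most $4\Delta^2mn\le K'/10$. Each miss costs at least $\Delta$. The regret is therefore at least $M\Delta mn/2\gtrsim\min\{mT,\sqrt{KT(m+\bar S)}\}$.

**(b)** This part adapts the adaptive-sensing argument of [24], with random weights in the role of measurement noise. For $k\le K'$, let $b_{k,t}=1$ and

$$w_k=\tfrac14+\tfrac12\,[k\in\theta]+\zeta_k,$$

where the $\zeta_k$ are independent centered Gaussians of variance $\varsigma^2=1/(256\ln K)$. For now allow all real weights, extending the policy arbitrarily to such feedback. Take $n=\min\{T,\lceil K'/(320\ln K)\rceil\}$.

The actions in a block are determined by the first $n-1$ payoffs. Apply Gram–Schmidt to the corresponding vectors $z_t$. The feedback is then equivalent to the values $\langle w,o_i\rangle$ for at most $n-1$ adaptively chosen orthonormal vectors $o_i$. Given the earlier values, each is Gaussian with mean $\langle\mathbb E_\theta w,o_i\rangle$ and variance $\varsigma^2$. Hence

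$$\sum_{k\in[K']\setminus\theta'}\mathrm{KL}(\mathbb P_{\theta'},\mathbb P_{\theta'\cup\{k\}})\le\frac1{8\varsigma^2}\,\mathbb E_{\theta'}\sum_i\sum_ko_{i,k}^2\le32(n-1)\ln K\le\frac{K'}{10}.$$

Lemma 3 gives $\mathbb EX\ge mn/2$.

The event $\mathcal E=\{\max_k|\zeta_k|\le1/8\}$ fails with probability at most $2K\cdot K^{-2}\le1/4$. Since $0\le X\le mn$, we get $\mathbb E[X\mid\mathcal E]\ge mn/4$. Draw the weights conditionally on $\mathcal E$. They then lie in $[5/8,7/8]$ on $\theta$ and in $[1/8,3/8]$ elsewhere. The instance is thus valid, and the regret of the block is at least $X/4$. Using $\min\{N,\lfloor T/n\rfloor\}$ blocks gives regret $\gtrsim\min\{mT,mKN/\ln K\}$.

**(c)** We hide a temporary improvement, in the manner of [6]. Let $b_{k,t}=1$ for $k\le K'$. By default, $m$ of these arms have weight $1/2$, and the other $K_0=K'-m$ have weight $0$. Put

$$M=\lfloor(N-1)/2\rfloor\ge N/4,\qquad n=\big\lfloor\sqrt{T/(MK_0)}\big\rfloor\ge1,\qquad \ell=nK_0 .$$

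There are $M$ blocks, each made of $n$ windows of $\ell$ rounds. A *cell* is a pair of a window and a zero-weight arm, so each block has $\ell$ cells. With probability $1/2$, the block keeps the default weights. Otherwise a uniform cell is drawn, and its arm has weight $1$ during its window. Thus $N_W\le2M+1\le N$.

Suppose that the policy visits $j$ cells under the default weights. In that case its regret is at least $j/2$. If one of the other $\ell-j$ cells is drawn, the policy sees the default feedback and loses at least $1/2$ in each round of that window. Its expected regret on the block is therefore at least

$$\frac12\cdot\frac j2+\frac12\cdot\frac{\ell-j}\ell\cdot\frac\ell2=\frac\ell4 .$$

The total is $M\ell/4\gtrsim\sqrt{KTN}$. ∎

## E Proof of Remark 3

Keep a guess $\hat\omega$, initially $0$. In each round, with probability $\lambda=\min\{1,\sqrt{K/(mT)}\}$, play one uniformly random arm $k$ alone. If $b_{k,t}>0$, this reveals $w_{k,t}$. If the revealed weight exceeds $\hat\omega$, round it up to a power of two, take the result as the new guess, and restart the policy. Give all other rounds to the policy, run with scale $\hat\omega$. While $\hat\omega=0$, play arbitrarily in those rounds.

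The single-arm rounds cost at most $\lambda Tm\omega\le\omega\sqrt{mKT}$ in expectation.

Condition on these rounds and their outcomes. Each run of the policy then acts on a fixed subsequence of rounds, on which $S$, $P$, $\Lambda$ and $N_W$ are no larger. A short run can be padded to length $T$, with zero rewards for Theorem 2 and by repeating the last environment for Theorem 1.

Because the tracker clips its estimates, Lemma 1 holds with $f_t$ replaced by $\min\{w_t,\hat\omega\}\circ b_t$ and with $\mathsf M_t$ unchanged. The gap-free bounds therefore hold for these clipped payoffs, with $\hat\omega$ in place of $\omega$. The positive guesses are distinct powers of two below $2\omega$, so they sum to at most $4\omega$.

The agent's true payoff is at least its clipped payoff. It remains to bound what clipping removes from the comparator. For $j\in\mathbb Z$, let $n_{j,t}$ count the arms with $b_{k,t}>0$ and $2^{j-1}<w_{k,t}\le2^j$. These arms are clipped only while $\hat\omega<2^j$. In each such round the guess becomes $2^j$ with probability $\lambda n_{j,t}/K$, and this happens at most once. The expected sum of $n_{j,t}$ over such rounds is thus at most $K/\lambda$. Clipping therefore removes at most

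$$\sum_{j:\,2^j<2\omega}\frac{2^jK}\lambda\le4\omega\big(K+\sqrt{mKT}\big)$$

in expectation, which both bounds absorb. ∎
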